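# Sharp error bounds for the pruning of polyhedral functions by importance metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus methods in optimal control and menu reduction in nonlinear pricing simplify a maximum of affine functions by repeatedly deleting its least important term. Importance is measured against the current function only, so the errors of successive deletions could pile up. We determine how much they do. For the standard, uniform importance metric, the total error divided by the importance of the last deleted term is exponentially integrable, with a constant depending only on the dimension $d$. With a budget of $n$ terms, this greedy descent therefore attains the optimal rate $n^{-2/d}$ in every $L_r$ norm with $r<\infty$. Its worst-case uniform error has exact order $n^{-2/d}\log n$ for $d\ge2$. Descent with an $L_r$ importance metric is also rate optimal in $L_r$, whereas $k$-center pruning can have an error of order $n^{-1/d}$. The main proof turns the deletions into a Markov chain and bounds its lifetime through the volumes of Laguerre cells. We give applications to quantum gate synthesis, the Rochet–Choné model and convex hull simplification.

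## I. Introduction

### A. Motivation

A maximum of $N$ affine functions often has to be replaced by the maximum of only $n\ll N$ of them. This *pruning* step dominates the running time of max-plus methods in optimal control [1], [2]. It is also how a large menu of contracts is shortened in nonlinear pricing [3].

The usual tool is an *importance metric* [4]–[6]. The importance of a term is the amount by which the function drops when this term alone is deleted. In the uniform norm, it is typically computed by linear or semidefinite programming. *Greedy descent* deletes a least important term, updates the importances, and repeats [3].

Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet [7] related polyhedral approximation to the quantization of a Monge–Ampère measure and derived a competing $k$-center method. They also suggested that a link with the volumes of Laguerre cells supports the use of importance metrics.

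The obstacle to a guarantee is that descent forgets the original function. A term is deleted because its neighbours cover for it, then the neighbours are deleted because others cover for them, and so on. The deletion made when $m$ terms remain costs $O(m^{-2/d})$ in the uniform norm, and for $d\ge2$ the sum of these bounds diverges with $N$. To our knowledge, it was not even known whether the error tends to zero as the budget grows, uniformly in $N$.

### B. Contribution

Let $u$ be the input, $u_{S_n}$ the output of descent with the uniform importance metric, and $\nu$ the importance of the last deleted term. Our main result (Theorem 2) is that, on any convex body $X\subset\mathbb R^d$,
$$\frac1{|X|}\int_X \exp\Big(\frac{u-u_{S_n}}{C\nu}\Big)\,dx\le2 .$$
The constant $C$ depends only on $d$, and not on the number of deletions, the slopes or the shape of $X$. The uniform error is $O(\nu\log(2+1/\nu))$ when the domain and the slopes lie in fixed bounded sets.

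Hence the error is $O(n^{-2/d})$ in $L_r$ for $r<\infty$, and $O(n^{-2/d}\log n)$ uniformly. The $L_r$ error is also bounded linearly by the $W_\infty$ quantization error of the Monge–Ampère measure (Corollary 1). Theorem 3 gives the rate $n^{-2/d}$ for every $L_r$ importance metric with $r<\infty$. Theorem 4 shows that these rates are sharp, including the logarithm, and that $k$-center pruning does not attain them.

The constants in our proofs grow very quickly with $d$. The results settle the dependence on the budget and on the input size in each fixed dimension.

### C. Related work

The optimal rate $n^{-2/d}$ goes back to Dudley [8] and Bronshtein and Ivanov [9]; see [2] for value functions. Adaptive insertion methods attain it by comparing each iterate with the original object [10]. The paper [7] compares the optimal values of approximation and quantization, using stability estimates that have since been sharpened [11]. It also bounds the error of $k$-center pruning by the clustering radius. None of these results concerns descent.

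The closest earlier result is due to Reisner, Schütt and Werner [12], who bounded the volume lost by dropping one vertex of a polytope. Lost volumes add exactly, so their bound can be summed. This corresponds to our case $r=1$, and summation no longer gives the right rate when $r>1$. Lopez and Reisner [13] designed an algorithm of optimal order for the Hausdorff distance in dimension three. See [14] for recent practical work on progressive hull simplification. Reverse greedy algorithms have also been analysed for metric clustering [15], [16], where each deletion is evaluated against the original data.

Several of our tools are borrowed. Splitting a point into a random point with the same mean underlies dual quantization [17]. The potential in Lemma 1 is a log-Laplace transform, as in the entropic barrier [18]. The count in Theorem 1 is modelled on the discrete Alexandrov–Bakelman–Pucci principle [19], [20]. Lemma 2 uses the covering argument for Macbeath regions [21], and Proposition 1 uses the packing argument of [8], [9].

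Section II introduces the algorithm and the basic tools. Section III proves the error bounds and their optimality. Section IV presents the applications.

## II. Preliminaries

### A. Notation

- $X\subset\mathbb R^d$ is a convex body, that is, a compact convex set with nonempty interior, and $|E|$ is the Lebesgue measure of $E$.
- $\rho$ is the uniform probability measure on $X$, $\|f\|_r$ is the norm of $L_r(\rho)$, and $\|x\|$ is the Euclidean norm.
- $\ell_k(x)=\langle q_k,x\rangle-p_k$ for $k\in[N]=\{1,\dots,N\}$. We write $u_S=\max_{k\in S}\ell_k$ and $u=u_{[N]}$.
- $Q=\{q_1,\dots,q_N\}$ and $\Omega=\operatorname{diam}X\cdot\operatorname{diam}Q$.
- $\mu=(\nabla u)_\#\rho$ is the Monge–Ampère measure of the conjugate of $u$, as in [7]. Its $W_\infty$ quantization error $\mathcal Q_n(\mu)$ is the least radius of $n$ equal balls covering its support.
- $\|f\|_{\exp}=\inf\{s>0:\int e^{|f|/s}d\rho\le2\}$ is the exponential Orlicz norm.

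We have $\|f\|_r\le r\|f\|_{\exp}$ for $1\le r<\infty$. If $\rho(|f|>K)\le Ce^{-K/C}$ for all $K>0$, then $\|f\|_{\exp}$ is bounded in terms of $C$.

### B. Convex bodies

We use three classical facts about a convex body $W\subset\mathbb R^d$; see [22].

- (Minkowski) A nonnegative affine function on $W$ is at most $d+1$ times its value at the centroid.
- (Rogers–Shephard) $|W-W|\le4^d|W|$.
- (John) $W$ contains an ellipsoid of volume at least $d^{-d}|W|$.

A *bump* is a nonzero function $f$ that is the positive part of a continuous concave function on $X$. Write $H(f)=\max f$, and let $U(f)$ be the convex set $\{f>0\}$. Shrinking $U(f)$ by a factor $2$ towards a maximizer gives a set on which $f\ge H(f)/2$. Thus
$$2^{-d-1}H(f)\,\rho(U(f))^{1/r}\le\|f\|_r\le H(f)\,\rho(U(f))^{1/r}.\tag{1}$$

### C. Importance metrics and greedy descent

**Definition 1.** Let $1\le r\le\infty$, $|S|\ge2$ and $k\in S$. The *$L_r$ importance* of $k$ in $S$ is
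$$\nu_k(S)=\|u_S-u_{S\setminus\{k\}}\|_r=\|(\ell_k-u_{S\setminus\{k\}})_+\|_r .$$

The standard metric is the case $r=\infty$. We allow the least importance to be found only up to a factor $\beta\ge1$; exact descent is the case $\beta=1$.

**Algorithm 1** (greedy descent with budget $1\le n<N$).

1. Set $S_N=[N]$.
2. For $m=N,\dots,n+1$, let $\nu^{(m)}=\min_{l\in S_m}\nu_l(S_m)$. Choose $k\in S_m$ with $\nu_k(S_m)\le\beta\nu^{(m)}$, and set $S_{m-1}=S_m\setminus\{k\}$.
3. Return $S_n$.

We call $\nu=\nu^{(n+1)}$ the *final importance*. Replacing $\rho$ by a density bounded above and below, as in [7], only changes $\beta$ and the constants.

**Proposition 1.** *If $|S|=m\ge2$, then $\min_{k\in S}\nu_k(S)\le40\,\Omega\,m^{-2/d-1/r}$.*

*Proof.* We may assume that all importances are positive. The bumps $b_k=(\ell_k-u_{S\setminus\{k\}})_+$ have disjoint sets $U(b_k)$, so more than $m/2$ of them satisfy $\rho(U(b_k))\le2/m$. Let $h$ be the least height among these, and let $x_k$ maximize $b_k$. For two such indices, adding $(\ell_k-\ell_l)(x_k)\ge h$ and $(\ell_l-\ell_k)(x_l)\ge h$ gives
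$$\langle q_k-q_l,x_k-x_l\rangle\ge2h.\tag{2}$$
In particular, $2h\le\Omega$. The points $x_k/\operatorname{diam}X+q_k/\operatorname{diam}Q$ lie in a ball of radius $2$. They are at least $\sqrt{8h/\Omega}$ apart, because $\|a+b\|^2\ge4\langle a,b\rangle$. Comparing volumes gives $(m/2)(2h/\Omega)^{d/2}\le3^d$. Finally, the bump of height $h$ has norm at most $h(2/m)^{1/r}$. ∎

**Definition 2.** Let $\epsilon>0$ and $A\ge1$. An *$(\epsilon,A)$-phase* is a sequence of deletions leading from $S$ to a nonempty $S'\subsetneq S$ such that $\nu_k(S)\ge\epsilon$ for all $k\in S$, and each deleted term has importance at most $A\epsilon$ when it is deleted.

Importances can only increase when other terms are deleted, so $\nu^{(m)}$ is nondecreasing along the run. Steps with $\nu^{(m)}=0$ leave the function unchanged on $X$. If $\nu>0$, set $\epsilon_j=2^{-j}\nu$ for $j\ge1$. The steps with $\epsilon_j<\nu^{(m)}\le2\epsilon_j$, if there are any, form an $(\epsilon_j,2\beta)$-phase. The total error is the sum of the errors of these phases.

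## III. The Error of Greedy Descent

We first attach a Markov chain to each phase and bound its lifetime. We then deduce the bounds for the uniform metric, treat the other metrics, and prove optimality.

### A. Connection between pruning and Markov chains

A term of small importance is almost dominated by a convex combination of the remaining terms. We read the coefficients of this combination as transition probabilities.

**Definition 3.** Let $d\ge0$ and $A\ge1$. A *$(d,A)$-chain* consists of a convex body $X$ in a $d$-dimensional affine space, a finite totally ordered set of states $z$ carrying affine functions $\ell_z$, and a Markov chain $(Z_s)_{s\ge0}$ on these states. Each state is *live* or *dead*. Dead states are absorbing, and every live state $z$ satisfies:

- (C1) from $z$, the chain moves to a strictly later state;
- (C2) $\mathbb E_z\ell_{Z_1}\ge\ell_z-A$ on $X$;
- (C3) $z$ has a designated *witness* $x_z\in X$ with $\ell_z(x_z)\ge\ell_y(x_z)+1$ for every state $y\ne z$.

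Let $\zeta$ be the first time at which the chain is in a dead state. It is bounded, by (C1). Set $v=\max_y\ell_y$ and, for live $z$,
$$g(z)=\mathbb E_z\zeta,\qquad R(z)=\max_X(v-\ell_z),\qquad X_z(h)=\{x\in X:v(x)-\ell_z(x)\le h\}.$$
For $h>0$, the section $X_z(h)$ is a convex body. The sets $X_z(0)$ are the Laguerre cells of the live states, and their interiors are disjoint.

By (C2) and optional stopping, every bounded stopping time $\sigma$ satisfies
$$\mathbb E_z\ell_{Z_\sigma}\ge\ell_z-A\,\mathbb E_z(\sigma\wedge\zeta)\quad\text{on }X.\tag{3}$$
We still have a $(d,A)$-chain if we declare more states dead. The same holds if we shrink $X$ to a convex body containing the witnesses of the live states.

**Proposition 2.** *For $r=\infty$, an $(\epsilon,A)$-phase from $S$ to $S'$ defines a $(d,A)$-chain with states $S$, functions $\ell_k/\epsilon$ and dead states $S'$. Its live states satisfy $R(z)\le\Omega/\epsilon$.*

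*Proof.* Order the states by deletion time, with $S'$ last. Condition (C3) holds because $\nu_k(S)\ge\epsilon$. For a deleted term $k$ we have $\max_{x\in X}\min_{l>k}(\ell_k-\ell_l)(x)\le A\epsilon$. The minimax theorem gives a probability vector $\lambda$ with $\ell_k-\sum_{l>k}\lambda_l\ell_l\le A\epsilon$ on $X$. Take $\lambda$ as the transition law from $k$. Finally, each $\ell_l-\ell_k$ is nonpositive at $x_k$, hence at most $\Omega$ on $X$. ∎

Given an integer $t\ge1$ and $h>0$, call a live state $y$ *$(t,h)$-calm* if, starting from $y$, with probability at least $1/2$ the states $Z_0,\dots,Z_t$ are all live and have their witnesses in $X_y(h)$. The other live states are *restless*. The next lemma shows that restless states make the sections grow, which limits the number of visits to them.

**Lemma 1.** *Let $d\ge1$. There is $\kappa=\kappa(d)$ such that, if $h\ge8At$, the expected number of visits to restless states starting from a live state $z$ is at most*
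$$\kappa t\Big(\log(2+R(z))+\frac{A\,g(z)}h\Big).$$

*Proof.* For each state $y$, set $V_y=(v-\ell_y)/h\ge0$ and
$$\Phi(y)=\log\int_Xe^{-V_y}d\rho\le0 .$$
By convexity, $V_z\le1$ on $x_z+(X-x_z)/(1+R(z))$. Hence $\Phi(z)\ge-1-d\log(1+R(z))$.

Let $\pi_y$ be the probability measure proportional to $e^{-V_y}\rho$. Given a state $y'$, put $f=(\ell_{y'}-\ell_y)/h$ and $\bar f=\int f\,d\pi_y$. Then
$$\Phi(y')-\Phi(y)=\bar f+B(y,y'),\qquad B(y,y')=\log\int e^{f-\bar f}d\pi_y\ge0.\tag{4}$$

*Claim.* There is $c_d\in(0,1]$ such that $B(y,y')\ge c_d$ whenever $y,y'$ are live, $x_{y'}\notin X_y(h)$ and $(v-\ell_{y'})(x_y)\le h/2$.

To prove the claim, take a point $x^*$ of the segment $[x_y,x_{y'}]$ with $V_y(x^*)=1$. The convex function $V_{y'}$ is at most $1/2$ on this segment. Since $f=V_y-V_{y'}$, we get $f(x^*)\ge1/2$ and $f(x_y)\le0$. One of these two points, say $a$, thus satisfies $V_y(a)\le1$ and $|f(a)-\bar f|\ge1/4$.

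Let $G=\{x\in X:|f(x)-\bar f|<1/12\}$. The set $(a+G)/2$ lies in $X\setminus G$, and $V_y((a+x)/2)\le1/2+V_y(x)$. Therefore $\pi_y(X\setminus G)\ge2^{-d-1}\pi_y(G)$, so $\pi_y(X\setminus G)\ge2^{-d-2}$. Now
$$e^{B(y,y')}-1=\int\big(e^{f-\bar f}-1-(f-\bar f)\big)\,d\pi_y .$$
The integrand is nonnegative, and outside $G$ it exceeds a positive absolute constant. This proves the claim.

Consider the process
$$\Psi_s=\Phi(Z_s)+\frac Ah(s\wedge\zeta)+\mathbf 1_{\{\zeta\le s\}} .$$
Integrating (3) against $\pi_y$ and using (4), we obtain, for live $y$ and any bounded stopping time $\sigma$,
$$\mathbb E_y[\Psi_\sigma-\Psi_0]\ge\mathbb E_y\big[B(y,Z_\sigma)+\mathbf 1_{\{\zeta\le\sigma\}}\big].\tag{5}$$
In particular, $\Psi$ is a submartingale.

Let $y$ be restless. With probability above $1/2$, there is a time $s\le t$ at which $Z_s$ is dead or has its witness outside $X_y(h)$. Let $\sigma$ be the first such time, or $t$ if there is none. By (3), the nonnegative variable $(v-\ell_{Z_\sigma})(x_y)$ has mean at most $At$. It therefore exceeds $h/2$ with probability at most $1/4$. The claim and (5) give
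$$\mathbb E_y[\Psi_t-\Psi_0]\ge\mathbb E_y[\Psi_\sigma-\Psi_0]\ge c_d/4 .$$
By the Markov property and telescoping,
$$\frac{c_d}4\sum_{s\ge0}\mathbb P_z(Z_s\text{ is restless})\le\sum_{s\ge0}\mathbb E_z[\Psi_{s+t}-\Psi_s]\le t\,\mathbb E_z[\Psi_\zeta-\Psi_0].$$
The last expectation is at most $2+d\log(1+R(z))+Ag(z)/h$. ∎

It remains to rule out calm states for suitable $t$ and $h$. We do so by comparing the volumes of Laguerre cells before and after deletions.

**Theorem 1.** *There is a constant $C(d,A)$ such that every live state $z$ of every $(d,A)$-chain satisfies*
$$g(z)\le C(d,A)\log(2+R(z)).$$

*Proof.* We use induction on $d$, for all $A$ at once. If $d=0$, then (C3) allows at most one live state, so $g\le1$.

Let $d\ge1$. Fix an integer $t$, depending only on $d$ and $A$, such that
$$t\ge16A,\qquad t\ge4\kappa A(A+1),\qquad t>4\,C(d-1,2A+1)\log(2+2t^2).\tag{6}$$
In Steps 1 and 2, calmness refers to this $t$ and to $h=t^2$.

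Starting from $y$, let $w(y)$ be the expected number of visits to calm states minus $A$ times the expected number of visits to restless states. Time $0$ is included, and $w$ vanishes on dead states. Set $\hat\ell_y=\ell_y+w(y)$. By (C2), on $X$ we have
$$\mathbb E_y\hat\ell_{Z_1}\ge\begin{cases}\hat\ell_y-(A+1)&\text{if $y$ is calm,}\\ \hat\ell_y&\text{if $y$ is restless.}\end{cases}\tag{7}$$
Define the cell of $y$ among the later states by
$$M_y=\{x\in X:\hat\ell_y(x)\ge\hat\ell_k(x)\text{ for all }k>y\}.$$

*Step 1: every calm state $y$ satisfies $|M_y|\le\Gamma|X_y(0)|$, where $\Gamma=(32h(h+1))^d$.*

Suppose not, and put $W=X_y(h)$. The convex function $\max_{k\ne y}\ell_k-\ell_y$ is at most $-1$ at $x_y$ and at most $h$ on $W$. Hence $X_y(0)$ contains $x_y+(W-x_y)/(h+1)$, and so $|M_y|>(32h)^d|W|$.

Let $\eta=1/(8h)$. The Rogers–Shephard inequality gives $|M_y|>|\eta^{-1}(W-W)|$. There are thus $a,b\in M_y$ with $\xi=a-b\notin\eta^{-1}(W-W)$. By separation, some linear form $\theta$ satisfies $\theta(\xi)=1$ and $|\theta|\le\eta$ on $W-W$.

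For this step, subtract $\ell_y$ from all the functions and $w(y)$ from $w$, so that $\ell_y=\hat\ell_y=0$. For $k\ge y$, set
$$\Delta(k)=-\hat\ell_k(a)-\hat\ell_k(b).$$
Both terms are nonnegative, so $|\ell_k(a)-\ell_k(b)|\le\Delta(k)$. Moreover $\Delta(y)=0$, and (7) gives, for live $k$,
$$\mathbb E_k\Delta(Z_1)\le\Delta(k)+4A.\tag{8}$$

The map $\Pi x=x-\theta(x-x_y)\xi$ projects onto a hyperplane, in which $\Pi W$ is a convex body. On this hyperplane, define $\tilde\ell_k=2(\ell_k-\eta\Delta(k))$ for $k\ge y$. For $x\in W$ we have $|\ell_k(\Pi x)-\ell_k(x)|\le\eta\Delta(k)$, and hence
$$2\ell_k(x)-\frac{\Delta(k)}{2h}\le\tilde\ell_k(\Pi x)\le2\ell_k(x).\tag{9}$$

Keep only the states $k\ge y$. Let $k$ remain live if it was live, $x_k\in W$ and $\Delta(k)\le h$, and give it the witness $\Pi x_k$. By (9), $\tilde\ell_k$ exceeds all the other functions there by at least $2-1/2$. By (C2), (8) and (9), for $x\in W$,
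$$\mathbb E_k\tilde\ell_{Z_1}(\Pi x)\ge2\ell_k(x)-2A-\frac{h+4A}{2h}\ge\tilde\ell_k(\Pi x)-(2A+1).$$
We have therefore built a $(d-1,2A+1)$-chain on $\Pi W$. In this chain $y$ is live, and $R(y)\le2h$ by (9).

By (8) and optional stopping, the original chain started at $y$ reaches $\{\Delta>h\}$ within $t$ steps with probability at most $4At/h\le1/4$. Since $y$ is calm, the new chain stays live for $t$ steps with probability at least $1/4$. The induction hypothesis gives $t/4\le C(d-1,2A+1)\log(2+2h)$, contradicting (6).

*Step 2: there is $C_1=C_1(d,A)$ such that $g(z)\le C_1(2+R(z))^{d/(d+1)}$.*

Write $g=g(z)$ and $R=R(z)$, and subtract $\ell_z$ from all the functions. Lemma 1 and (6) give
$$w(z)\ge\tfrac34g-(A+1)\kappa t\log(2+R).$$
If $g\le4(A+1)\kappa t\log(2+R)$, we are done. Otherwise $w(z)\ge g/2$.

Let $\lambda=\min\{1,g/(4(2+R))\}$ and $X'=x_z+\lambda(X-x_z)$. By convexity, $v\le g/4$ on $X'$. Fix $x\in X'$ and a level $c\in(g/4,g/2]$. Since $\hat\ell_z(x)\ge c$, there is a last state $y$ with $\hat\ell_y(x)\ge c$, and then $x\in M_y$. This state is live, because dead states satisfy $\hat\ell_k\le v$. By (C1),
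$$\mathbb E_y\hat\ell_{Z_1}(x)<c\le\hat\ell_y(x).$$
So (7) shows that $y$ is calm and that $\hat\ell_y(x)\in[c,c+A+1)$.

Levels spaced $A+1$ apart yield different states. Each $x\in X'$ thus belongs to $M_y$ for at least $g/(4(A+1))$ calm states $y$. Integrating over $X'$ and using Step 1,
$$\frac{g\,\lambda^d|X|}{4(A+1)}\le\sum_{y\text{ calm}}|M_y|\le\Gamma\sum_{y\text{ calm}}|X_y(0)|\le\Gamma|X| .$$
For either value of $\lambda$, this gives the required bound.

*Step 3: conclusion.*

Let $L=\max\{8A,2\kappa A\}$, and choose an integer $T$ with $T/2>C_1(2+LT)^{d/(d+1)}$. Suppose that a state $y$ is $(T,LT)$-calm. Declare dead the states whose witnesses lie outside $X_y(LT)$, and shrink $X$ to this section. The resulting chain has $R(y)\le LT$ and $g(y)\ge T/2$, contradicting Step 2.

All live states are therefore restless for the parameters $(T,LT)$. Lemma 1 now gives $g(z)\le\kappa T\log(2+R(z))+g(z)/2$, and we take $C(d,A)=2\kappa T$. ∎

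### B. The uniform importance metric

The logarithm in Theorem 1 is felt only near the boundaries of sections. The next lemma bounds the measure of such points.

**Lemma 2.** *Let $v=u_S$, suppose that each $\ell_k$ with $k\in S$ equals $v$ somewhere in $X$, and define the sections $X_k(h)$ as above. For $K,H>0$, let $E$ be the set of $x\in X$ for which there are $y,z\in S$ and $x'\in X$ with*
$$v(x)=\ell_z(x),\qquad x,x'\in X_y(K),\qquad v(x')-\ell_z(x')\ge H .$$
*Then $\rho(E)\le C_dK/H$.*

*Proof.* By scaling, assume $K=1$. Put $a=4(d+1)$. Let $c_k$ be the centroid of $W_k=X_k(1)$, and let $W_k^-=(c_k+W_k)/2$. Choose a maximal $I\subset S$ for which the sets $W_i^-$, $i\in I$, are disjoint. A homothety of ratio $1/a$ about a zero of $v-\ell_i$ maps $X_i(a)$ into $W_i$. Hence
$$\sum_{i\in I}|X_i(a)|\le(2a)^d\sum_{i\in I}|W_i^-|\le(2a)^d|X|.\tag{10}$$

Each $W_k$ lies in some $X_i(a)$ with $i\in I$. Indeed, choose $i$ such that $W_k^-$ meets $W_i^-$. The affine function $f=\ell_k-\ell_i+1$ satisfies $f\ge v-\ell_i\ge0$ on $W_k$, and $f\le2$ at a point of $W_k^-\cap W_i^-$. Thus $f(c_k)\le4$, and Minkowski's bound gives $f\le a$ on $W_k$.

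Now let $x\in E$, and choose $i\in I$ with $x,x'\in W=X_i(a)$. The affine function $F=a+\ell_i-\ell_z$ is nonnegative on $W$, with $F(x)\le a$ and $F(x')\ge H$. At the centroid $c$ of $W$ we therefore have $F(c)\ge H/(d+1)$.

Let $s=2a(d+1)/H$. We may assume $s<1$, as the lemma is trivial otherwise. Then $F\ge2a$ on $sc+(1-s)W$. So $x$ belongs to $W\setminus(sc+(1-s)W)$, a set that depends only on $i$ and has volume at most $ds|W|$. Summing with (10) completes the proof. ∎

**Theorem 2.** *Run Algorithm 1 with the uniform importance metric, and let $\nu$ be the final importance. If $\nu=0$, then $u_{S_n}=u$ on $X$. Otherwise, with $C$ depending only on $d$ and $\beta$,*
$$\|u-u_{S_n}\|_{\exp}\le C\nu,\qquad \nu\le\|u-u_{S_n}\|_\infty\le C\nu\log\Big(2+\frac\Omega\nu\Big).$$

*Proof.* The case $\nu=0$ and the lower bound are immediate. Consider an $(\epsilon,A)$-phase from $S$ to $S'$ with $A=2\beta$, together with its chain from Proposition 2. Write $C_0=A\,C(d,A)$ and $\delta=(u_S-u_{S'})/\epsilon$. While we work with the chain, $\ell_k$ and $v$ denote its rescaled functions.

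By (3) with $\sigma=\zeta$, every live $z$ satisfies $\ell_z\le\max_{k\in S'}\ell_k+Ag(z)$ on $X$. Theorem 1 gives
$$\|\delta\|_\infty\le C_0\log(2+\Omega/\epsilon).\tag{11}$$

Next, suppose that $\delta(x)>K>0$. Choose $z$ with $\ell_z(x)=v(x)$; this state is live. Declare dead all states $y$ with $v(x)-\ell_y(x)>K$, which include those of $S'$. In the modified chain, (3) at the point $x$ gives $Ag(z)>K$.

Let $H$ be the largest value of $v(x_y)-\ell_z(x_y)$ over the states $y$ that remain live. Shrinking $X$ to $X_z(H+1)$ does not change $g(z)$, so Theorem 1 gives $K\le C_0\log(3+H)$. For a state $y$ attaining $H$, both $x$ and $x_y$ lie in $X_y(K)$. Lemma 2 with $x'=x_y$ now yields
$$\rho(\delta>K)\le\frac{C_dK}{e^{K/C_0}-3}\qquad\text{for }K>C_0\log3 .$$
Hence $\|\delta\|_{\exp}$ is bounded in terms of $d$ and $\beta$.

It remains to sum over the phases, for which $\epsilon_j=2^{-j}\nu$. The first bound follows from the triangle inequality and $\sum_j\epsilon_j\le\nu$. The second follows from (11) and $\log(2+2^j\Omega/\nu)\le(j+1)\log(2+\Omega/\nu)$. ∎

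**Corollary 1.** *For the uniform importance metric, $n\ge2$ and $1\le r<\infty$, we have, with $C=C(d,\beta)$,*
$$\|u-u_{S_n}\|_r\le Cr\min\big\{\Omega\,n^{-2/d},\ \operatorname{diam}X\cdot\mathcal Q_n(\mu)\big\},$$
$$\|u-u_{S_n}\|_\infty\le C\,\Omega\,n^{-2/d}\log n .$$

*Proof.* Assume $\nu>0$. Proposition 1 gives $\nu\le40\,\Omega\,n^{-2/d}$, and $s\mapsto s\log(2+\Omega/s)$ is increasing. It remains to show that $\nu\le\operatorname{diam}X\cdot\mathcal Q_n(\mu)$.

Once the deletions of zero importance are over, the function still equals $u$, and each remaining term is the unique maximum on a set of positive measure. The $n+1$ slopes indexed by $S_{n+1}$ are therefore atoms of $\mu$. Two of them are within $2\mathcal Q_n(\mu)$ of each other, and (2) holds for this pair with $h=\nu$. ∎

The quantity $\mathcal Q_n(\mu)$ is at most the Euclidean $k$-center radius of the points $(q_k,p_k)$. Up to a constant, descent thus satisfies in $L_r$ the guarantee proved for $k$-center pruning in [7, Proposition 2].

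**Remark 1.** The rates in $n$ can be obtained with $O(N\log N)$ importance computations. Sweep through the terms and delete those whose current importance is at most a threshold, stopping when $n$ remain. Start with the threshold $\Omega N^{-3}$ and double it after each sweep. The first sweep costs at most $\Omega N^{-2}$ in the uniform norm. The later sweeps form a run with $\beta=2$, and by Proposition 1 there are $O(\log N)$ of them.

### C. Integral importance metrics

For $r<\infty$, the volume of a cell grows by at most a constant factor within a phase. This allows a direct argument.

**Theorem 3.** *Run Algorithm 1 with the $L_r$ importance metric, where $1\le r<\infty$. Then $\|u-u_{S_n}\|_r\le C(d,r,\beta)\,\Omega\,n^{-2/d}$.*

*Proof.* Constants implied by $\lesssim$ depend only on $d,r,\beta$. Consider an $(\epsilon,2\beta)$-phase from $S$ to $S'$. For a deleted term $y$, let $S_y'$ be the set remaining just after its deletion, and define three bumps
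$$b_y=(\ell_y-u_{S\setminus\{y\}})_+\ \le\ f_y=(\ell_y-u_{S_y'})_+\ \le\ F_y=(\ell_y-u_{S'})_+ .$$
We have $\|f_y\|_r\le2\beta\epsilon\le2\beta\|b_y\|_r$ and $H(b_y)\le H(f_y)$. So (1) gives
$$|U(f_y)|\lesssim|U(b_y)|.\tag{12}$$

We claim that $\Theta=\max_y\|F_y\|_r\lesssim\epsilon$. Let $z$ attain the maximum, and let $B$ be the unit ball. The claim is invariant under affine changes of variables, scaling of the functions, and subtraction of a common affine function. We may also compute the norms with Lebesgue measure. Applying John's theorem to $\{F_z\ge H(F_z)/2\}$, we can thus assume
$$\ell_z=0,\qquad H(F_z)=1,\qquad|U(F_z)|\lesssim1,\qquad u_{S'}\le-\tfrac12\ \text{ on }3B\subset X .$$
Then $\Theta\lesssim1$, and it suffices to find $y$ with $\|f_y\|_r\gtrsim1$.

For $x\in2B$ and a deleted term $y$, we have $\ell_y\ge\ell_y(x)$ on a half of the ball $x+B$. On that half, $F_y\ge\ell_y(x)+1/2$. Since $\|F_y\|_r\lesssim1$, it follows that $u_S\lesssim1$ on $2B$.

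Let $Y$ be the set of deleted terms with $\ell_y\ge-1/4$ somewhere in $B$. For $y\in Y$, there is a half unit ball $D_y\subset2B$ on which $\ell_y\ge-1/4$ and $F_y\ge1/4$. By (1), $|U(F_y)|\lesssim1$. This set is convex and contains $D_y$, so it lies in a fixed multiple of $B$. The sets $U(b_y)\subset U(F_y)$ are disjoint, so (12) gives
$$\sum_{y\in Y}|U(f_y)|\lesssim1 .$$

At each $x\in B$, the function falls from at least $0$ to at most $-1/2$ during the phase. Any deletion that lowers it from a value at least $-1/4$ concerns a term of $Y$. Hence $\sum_{y\in Y}f_y\ge1/4$ on $B$. Integrating, we find $y\in Y$ with $H(f_y)\gtrsim1$.

The concave function $\ell_y-u_{S_y'}$ is bounded below by a fixed constant on $D_y$, because $u_S\lesssim1$ there. It is therefore at least $H(f_y)/2$ on a homothetic copy of $D_y$, of ratio $\gtrsim1$, taken about its maximizer. Thus $\|f_y\|_r\gtrsim1$, which proves the claim.

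Since $u_S-u_{S'}=\max_yF_y$, the error of the phase is $\lesssim\epsilon|S|^{1/r}$. Put $\gamma=2/d+1/r$. Proposition 1 gives $|S|\lesssim(\Omega/\epsilon)^{1/\gamma}$, so this error is $\lesssim\Omega(\epsilon/\Omega)^{2/(d\gamma)}$. We conclude by summing over $\epsilon_j=2^{-j}\nu$ and using $\nu\le40\,\Omega\,n^{-\gamma}$. ∎

### D. Optimality and comparison with $k$-center pruning

By $k$-center pruning we mean the rule of [7] for the Euclidean norm. It removes redundant terms and then selects $n$ centers among the points $(q_k,p_k)$, either optimally or by farthest-point selection [23].

**Theorem 4.** *Let $X$ be the unit ball, $d\ge2$ and $n\ge2$. There is $c=c(d)>0$ such that each of the following holds for some input with slopes in the unit ball.*

1. *Every subset of $n$ terms has $L_1$ error at least $c\,n^{-2/d}$.*
2. *Exact descent with the uniform importance metric has uniform error at least $c\,n^{-2/d}\log n$.*
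3. *$k$-center pruning has $L_1$ error at least $c\,n^{-1/d}$.*

*Proof.* (1) Take the terms $\langle a,x\rangle-\|a\|^2/2$, with $a$ in a finite $\delta$-net of $X$ and $\delta=\frac12(2n)^{-1/d}$. The error at $x$ is at least $\frac12(D(x)^2-\delta^2)$, where $D(x)$ is the distance to the $n$ retained points $a$. By volume, $D\ge2\delta$ on at least half of $X$.

The other two examples share a common part. Let $\epsilon=n^{-2/d}/256$, let $\omega$ be a unit vector, and put $o=-\omega/2$. By volume, the ball of radius $1/4$ about $o$ contains $n-1$ points $a$ at mutual distances at least $4\sqrt\epsilon$. Define the affine functions
$$t_a(x)=-\tfrac12\langle\omega,x\rangle+\tfrac14\|x-o\|^2-\tfrac14\|x-a\|^2 .$$
Their slopes have norms in $[3/8,5/8]$ and mutual distances at least $2\sqrt\epsilon$. With $G=\{x\in X:\langle\omega,x\rangle\ge7/8\}$, we have
$$t_a(a)\ge\tfrac18,\qquad t_a(a)-t_{a'}(a)\ge4\epsilon\ \ (a'\ne a),\qquad t_a\le-\tfrac14\ \text{ on }G.\tag{13}$$

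(2) Let $s_k=2\sqrt\epsilon\,4^{k-1}$, and let $K$ be the largest integer with $s_{K+1}\le1/2$. Then $K\ge d^{-1}\log_4n$. For $1\le k\le K+1$, choose a unit vector $x_k$ with $\|x_k-\omega\|=s_k$; it lies in $G$. Choose $\epsilon\le\epsilon_1<\dots<\epsilon_K\le2\epsilon$, and set
$$f_k(x)=\epsilon_k\Big(1-\frac{1-\langle x,x_k\rangle}{s_k^2}\Big),\qquad\ell_k=\sum_{j=k}^Kf_j,\qquad\ell_{K+1}=0 .$$
The slopes of the $\ell_k$ have norm at most $2\epsilon\sum_js_j^{-2}<1$.

On the unit sphere, $1-\langle x,x_k\rangle=\|x-x_k\|^2/2$. Also $\|x_j-x_k\|\le\frac54s_k$ for $j<k$, and $\|x_j-x_k\|\ge3s_k$ for $j>k$. Therefore
$$\max_Xf_k=f_k(x_k)=\epsilon_k,\qquad f_k(\omega)=\epsilon_k/2,$$
$$f_k(x_j)>0\ \ (j<k),\qquad f_k(x_j)\le-3\epsilon\ \ (j>k).$$
Moreover $f_k(a)<0$, since $\|a\|\le3/4$ and $s_k\le1/8$.

The input consists of the $t_a$ and $\ell_1,\dots,\ell_{K+1}$. Evaluating at $a$ and at $x_{K+1}$, and using (13), shows that the $t_a$ and $\ell_{K+1}$ have importance at least $3\epsilon$. For $k\le K$, evaluating at $x_k$ shows that $\ell_k$ has importance at least $\epsilon_k$. Equality holds as long as $\ell_{k+1}$ is present, because $\ell_k-\ell_{k+1}=f_k$.

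Exact descent thus deletes $\ell_1,\dots,\ell_K$ in this order, without ties, and leaves $n$ terms. Its output vanishes at $\omega$, whereas $u(\omega)\ge\ell_1(\omega)\ge K\epsilon/2$.

(3) Let $\omega'\perp\omega$ be a unit vector. Take the $t_a$ and the two terms $\pm\frac12\sqrt\epsilon\langle\omega',x\rangle$. By (13), none of these $n+1$ terms is redundant. The last two give points $(q_k,p_k)$ at distance $\sqrt\epsilon$, and all other distances are at least $2\sqrt\epsilon$. Both selection rules therefore discard one of the last two terms. The error equals $\sqrt\epsilon\,|\langle\omega',x\rangle|$ on half of $G$. ∎

**Remark 2.** Updating the importances is essential. In the last example, replace $\frac12\sqrt\epsilon$ by $\epsilon$. Ranking the terms once and keeping the $n-1$ most important discards both special terms. The error is then at least $1/4$ on $G$, whatever the budget.

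## IV. Applications

In this section, descent is exact and uses the uniform importance metric.

### A. Max-plus propagation for quantum gate synthesis

In [5]–[7], the value function is a minimum of affine functions of a matrix $U$. It is propagated by an operator of the form
$$(\mathcal TV)(U)=\min_j\big(c_j+V(P_jU)\big),$$
where the $P_j$ are unitary. Take for $X$ the unit ball of the operator norm, so that importances are computed by semidefinite programming. This ball contains the unitary group and is invariant under $U\mapsto P_jU$. Hence $\mathcal T$ is nonexpansive for the uniform norm on $X$. It also preserves the norms of the slopes, so a single bound $\Omega$ serves for all iterations.

Prune by descent after each iteration, with final importances $\nu_1,\dots,\nu_T$. Applying Theorem 2 to $-V$, the pruned and unpruned iterates differ on $X$ by at most
$$C\sum_{s:\,\nu_s>0}\nu_s\log(2+\Omega/\nu_s).$$
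The bound involves one importance per iteration, however many terms were deleted.

### B. Menu reduction in the Rochet–Choné model

Consider a menu of contracts $(q_k,p_k)$ with $\|q_k\|\le L$, containing the outside option $(0,0)$. Let the client types have a Lipschitz probability density $\varrho$ on $X$. With quadratic production cost, a menu with indirect utility $v$ earns
$$J(v)=\int_X\big(\langle x,\nabla v\rangle-v-\tfrac12\|\nabla v\|^2\big)\varrho\,dx .$$

**Corollary 2.** *Prune the menu to $n\ge2$ contracts by descent and restore the outside option. The loss of profit is at most $C\,n^{-2/d}\log n$, where $C$ depends only on $X$, $\varrho$ and $L$.*

*Proof.* Let $v=\max(u_{S_n},0)$, so that $0\le u-v\le u-u_{S_n}$. By Corollary 1, it suffices to prove $|J(u)-J(v)|\le C\|u-v\|_\infty$. By mollification, we may take $u$ and $v$ smooth, convex and $L$-Lipschitz. With $\phi=(u+v)/2$ and $F=(x-\nabla\phi)\varrho$,
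$$J(u)-J(v)=\int_X\big(\langle F,\nabla(u-v)\rangle-(u-v)\varrho\big)\,dx .$$
The field $F$ is bounded. Its divergence is bounded in $L_1$, because convexity gives $\int_X|\Delta\phi|=\int_X\Delta\phi\le L\operatorname{area}(\partial X)$. Integration by parts concludes the proof. ∎

Up to the logarithm, this is the rate that Bergemann, Yeh and Zhang [24] obtain by vector quantization. Here the initial menu is arbitrary.

### C. Simplification of convex hulls

**Corollary 3.** *Take finitely many points in the unit ball of $\mathbb R^d$, $d\ge2$. Repeatedly delete a point closest to the convex hull of the others, until $n\ge2$ remain. The final hull is within Hausdorff distance $C_d\,n^{-2/(d-1)}\log n$ of the initial hull, and the loss of mean width is at most $C_d\,n^{-2/(d-1)}$.*

*Proof.* Let $X$ be the unit ball, let the $q_k$ be the given points, and set $p_k=0$. Then $u_S$ is a support function, and $\nu_k(S)$ is the distance from $q_k$ to the hull of the other points. The uniform error is the Hausdorff distance, and the $L_1$ error is proportional to the loss of mean width. By Theorem 2, it suffices to bound $\nu$, which we may assume positive.

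By homogeneity, the importances in $S_{n+1}$ are attained at unit vectors $x_k$. The points $q_k+x_k$ lie on the boundary of $\operatorname{conv}\{q_k:k\in S_{n+1}\}+X$. By (2), they are at least $\sqrt{8\nu}$ apart. That boundary is the image of the sphere of radius $2$ under the nearest-point map, which is $1$-Lipschitz. Hence $n+1\le C_d\,\nu^{-(d-1)/2}$. ∎

## V. Conclusion

Greedy descent never consults the original function, yet with the uniform importance metric its total error is bounded, in every $L_r$ norm with $r<\infty$, by a constant times the importance of its last deletion. It is rate optimal in these norms and, for $d\ge2$, loses exactly one logarithm in the uniform norm. Each integral importance metric is rate optimal in its own norm. The $k$-center rule lacks these worst-case guarantees, which is compatible with its good performance on the instances tested in [7].

We have not determined the true growth of the constants with the dimension. The constant given by our induction is far too large for numerical use in gate synthesis.
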